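# A Converse to the Generalisation Benefit of Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Elesedy showed that a non-equivariant predictor can always be replaced by an equivariant one that does better on every correctly specified regression problem. We determine which inductive biases admit a guarantee of this kind. Under squared error every closed convex set does, so symmetry plays no special role. Under the loss $|y-y'|^p$ with any other exponent $p\in(1,\infty)$, the guarantee characterises symmetry. If the outputs can vary in at least two directions, it holds exactly for equivariance, possibly combined with convex restrictions on individual outputs. We assume no group, no linearity and no invariance of the input distribution.

Where the outputs are one-dimensional, inequalities between pairs of outputs are the only further possibility. This completes a classification of the contractive subsets of $L_p(\mu;\mathbb R^k)$. We also prove converses for the mean Euclidean error, and for probabilistic classifiers judged by both log loss and Brier score.

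# 1 Introduction

## 1.1 Motivation

Suppose the target of a learning problem is known to lie in a set $\mathcal C$. It might be equivariant, Lipschitz or divergence-free. Should the model be required to lie in $\mathcal C$ too?

For equivariance, Elesedy [1], building on work with Zaidi [2], gives a strong answer. Averaging a predictor over the group removes a component orthogonal to all equivariant targets. The risk falls for all of these targets at once, whatever algorithm produced the predictor. This fixes the sign of the generalisation gap, which a comparison of upper bounds cannot do.

However, the argument rests on the geometry of squared error, and projection onto any closed convex set gives the same guarantee. It does not tell us whether symmetry differs from other prior knowledge. The extension to other losses is posed as future work in [1]. We show that with other losses the guarantee forces the constraint to be a symmetry.

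## 1.2 Overview

Call $\mathcal C$ *safe* if every predictor can be replaced by a member of $\mathcal C$ that does at least as well on all targets in $\mathcal C$. Theorem 3.5 says that, for $p\ne2$, a safe constraint whose outputs vary in two or more directions consists of the functions
$$f(x)=S_xh(\pi(x)),\qquad h(z)\in K_z .$$
Here $\pi(x)$ is the orbit of $x$, $S_x$ is a change of frame and $K_z$ is a convex set. This is the description by orbit representatives, which [1] develops as a second perspective on symmetry. Our result derives it from the guarantee that the first perspective, averaging, provides.

Theorem 3.6 removes the condition on the outputs. One consequence is that approximate invariance of a scalar is safe, while approximate equivariance of a vector is not. For translation-invariant constraints on a compact group, Corollary 7.2 recovers a closed subgroup and an isometric action. Theorem 6.1 treats classification.

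These results concern the sign of the gap. An unsafe constraint may still reduce sample complexity greatly.

## 1.3 Preliminaries

### Setup

The input space $\mathcal X$ is Polish and $\mu$ is any Borel probability measure on it. The output space is $\mathcal Y=\mathbb R^k$ with Euclidean norm $|\cdot|$, and $L_p=L_p(\mu;\mathcal Y)$. The risk of $f$ for the target $c$ is
$$R_c[f]=\int|f(x)-c(x)|^p\,d\mu(x).$$
A *similarity* is a map $y\mapsto aOy+y_0$ with $a>0$ and $O$ orthogonal. We identify $\mathbb R^j$ with the span of $e_1,\dots,e_j$ in $\mathcal Y$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$.

### Commonly Used Results

For $p>1$ put $J(y)=|y|^{p-2}y$. Its derivative at $u\neq0$ is
$$H_u=|u|^{p-2}\big(I+(p-2)uu^\top/|u|^2\big).$$
We use the standard inequalities
$$|J(y)-J(y')|\lesssim(|y|+|y'|)^{p-2}|y-y'|,\qquad \langle J(y)-J(y'),y-y'\rangle\gtrsim(|y|+|y'|)^{p-2}|y-y'|^2.\tag{1.1}$$

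**Lemma 1.1 (Mazur).** Let $A$ be a closed convex set with non-empty interior in a separable Banach space, and let $g\notin A$. There are $a\in A$ and a continuous linear functional $\nu$ with $\nu(g)>\nu(a)=\sup_A\nu$, such that $\nu(u)<0$ implies $a+tu\in A$ for all small $t>0$.

To obtain this, differentiate the Minkowski functional of $A$ at a point near $g$. Its points of Gateaux differentiability are dense [3].

# 2 Related Literature

## 2.1 Enforcing Constraints

Averaging reduces convex losses by Jensen's inequality [4, 5]. Projection onto equivariant functions under a non-invariant input distribution is treated in [6]. The sufficiency of equivariance in our theorems uses these familiar ideas, and our contribution is its necessity.

For a single Bregman loss, including squared error and log loss, Bregman projection enforces general convex constraints without increasing the risk [7]. For scalar outputs, monotone rearrangement improves every $L_p$ error [8]. The operator given in [9] for enforcing convexity carries a guarantee in the supremum norm. Theorem 3.6 explains the difference: convexity is not determined by pairs of values.

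## 2.2 Contractive Sets

In Banach space theory, safe sets are studied under the names *optimal* and *contractive* sets; see the survey [10]. Douglas [11] and Andô [12] described contractive linear projections on scalar $L_p$ in terms of conditional expectations. Raynaud [13] treated linear projections on Hilbert-valued $L_p$, and [14] approaches the vector-valued problem through second derivatives of the norm. Lemma 4.2 is a version of this linear theory.

For nonlinear sets, Lemma 3.2 is essentially due to Beauzamy and Maurey [15]. The passage from a convex body to its tangent half-spaces is also classical [16]. Davis and Enflo [17] and Enflo [18] studied contractive subsets of scalar $\ell_p$ and $L_p$, and we claim no novelty for the scalar case.

As far as we know, the nonlinear vector-valued classification is new. The obstacle is that constraints such as smoothness have no interior, so the half-space argument does not apply. Lemma 4.4 creates an interior by amplifying small perturbations. This is similar in spirit to Katznelson's square root theorem for function algebras [19].

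# 3 General Theory I: Safe Constraints

## Summary

We show that safety is closure under a pointwise operation. We then state the classification and prove that the constraints in it are safe.

## 3.1 Barycentres

**Definition 3.1.** A *constraint* is a non-empty closed set $\mathcal C\subset L_p$. It is *safe* if for each $f\in L_p$ there is $f'\in\mathcal C$ with $R_c[f']\le R_c[f]$ for all $c\in\mathcal C$.

For $p>1$ the benefit can be made strict whenever $f\notin\mathcal C$. Indeed, $(f+f')/2$ has strictly lower risk than $f$ for every $c$, and we can apply the definition to it.

Let $p>1$. The *barycentre* of $y_1,\dots,y_m$ with non-negative weights $w_i$, not all zero, is the unique minimiser of $\sum_iw_i|y-y_i|^p$. It is continuous in the points and weights, and has three properties:

- **(B1)** It lies in the convex hull of the points.
- **(B2)** It commutes with similarities.
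- **(B3)** For points on a line, it is non-decreasing in each point.

A set of functions is *stable* if it is closed under pointwise barycentres with constant weights. Two-point barycentres show that stable sets are convex.

**Lemma 3.2.** For $1<p<\infty$, a constraint is safe if and only if it is stable.

*Proof.* The barycentre $f$ of $c_1,\dots,c_m\in\mathcal C$ is the unique minimiser of $\sum_iw_iR_{c_i}$ on $L_p$. Any $f'$ as in Definition 3.1 therefore equals $f$, so safe constraints are stable.

Conversely, let $\mathcal C$ be stable and fix $f$. The sets $\{g\in\mathcal C:R_c[g]\le R_c[f]+\varepsilon\}$, for $c\in\mathcal C$ and $\varepsilon>0$, are weakly compact. Suppose finitely many have empty intersection. Separation in $\mathbb R^m$ gives weights with $\sum_iw_iR_{c_i}[g]>\sum_iw_iR_{c_i}[f]$ for all $g\in\mathcal C$. This fails when $g$ is the barycentre. Hence all the sets have a common point. ∎

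For $p=2$ the barycentre is the mean, so safety is just convexity.

**Remark 3.3.** Barycentres are Bayes predictors. Suppose $\mathcal C$ is unsafe and we observe $n$ examples with Gaussian label noise. For some $c_1,\dots,c_m\in\mathcal C$, an open set of weights gives barycentres outside $\mathcal C$. All likelihoods are positive, so a suitable prior puts the posterior in this set with positive probability. For that prior, no learning algorithm confined to $\mathcal C$ is Bayes optimal, although the target certainly lies in $\mathcal C$.

## 3.2 The Classification

Take a dense sequence $(c_n)$ in $\mathcal C$. The *rank* of $\mathcal C$ at $x$ is the dimension of the affine span of the values $c_n(x)$. Up to null sets it does not depend on the sequence.

**Definition 3.4.** A constraint is an *equivariance constraint* if
$$\mathcal C=\{f\in L_p:\ f(x)=S_xh(\pi(x))\text{ and }h(\pi(x))\in K_{\pi(x)}\text{ a.e., for some Borel }h\}.$$
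Here $\pi$ is a Borel map into a Polish space. The $S_x$ are similarities with $x\mapsto S_xy$ in $L_p$ for each $y$. The set $K_z$ is the closed convex hull of the values at $z$ of a fixed sequence of Borel functions.

Such an $f$ satisfies $f(gx)=S_{gx}S_x^{-1}f(x)$ for transformations $g$ that preserve $\pi$. The action on outputs may depend on the input, as it does for vector fields on a manifold. The orbits may also be singletons. To recover the setting of [1], let $\pi$ project onto a measurable cross-section, let $S_x$ represent a group element carrying $\pi(x)$ to $x$, and let $K_z$ be the fixed space of the stabiliser of $z$.

**Theorem 3.5.** Let $1\le p<\infty$ with $p\ne2$. Let $\mathcal C$ be a constraint of rank at least two almost everywhere, and assume it is convex if $p=1$. Then $\mathcal C$ is safe if and only if it is an equivariance constraint.

For general rank, call a closed convex subset of $\mathcal Y\times\mathcal Y$ an *elementary relation* if it is

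- **(P)** a product of two sets,
- **(S)** contained in the graph of a similarity, or
- **(O)** contained in a product of two lines.

A function $f$ *obeys* a family of relations $(C_{xx'})$ if $(f(x),f(x'))\in C_{xx'}$ for all $x,x'$ in some set of full measure.

**Theorem 3.6.** Let $1<p<\infty$ with $p\neq2$. A constraint is safe if and only if it is the set of all $f\in L_p$ that obey some family of elementary relations.

**Example 3.7 (Smoothness).** Let $k\ge2$, let $\mathcal X$ be connected and let $\mu$ have full support. Suppose a safe constraint consists of continuous functions and contains all constants. By Theorem 3.5, any two constants can be glued along any $\pi$-measurable set. Continuity forces $\pi$ to be almost surely constant, so the constraint contains only the constants. In particular, Lipschitz and band-limited constraints are unsafe. For $k=1$, a Lipschitz bound is a relation of type (O) and is safe.

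## 3.3 Proof of Sufficiency

For Theorem 3.5, let $a(x)$ be the scale factor of $S_x$. The measure $d\mu_a=a^p\,d\mu$ is finite. Put $F(x)=S_x^{-1}f(x)$ and
$$f'(x)=S_x\operatorname{Proj}_{K_{\pi(x)}}\mathbb E_{\mu_a}[F\mid\pi](x).\tag{3.1}$$
If $c(x)=S_xh(\pi(x))$, then $R_c[f]=\int|F-h\circ\pi|^p\,d\mu_a$. Neither the conditional expectation nor the projection increases this integral.

For Theorem 3.6, combine Lemma 3.2 with the following observation.

**Lemma 3.8.** An operation satisfying (B1)–(B3), applied in both coordinates, preserves every elementary relation.

*Proof.* Type (P) follows from (B1), and type (S) from (B1) and (B2). In coordinates on the two lines, a relation of type (O) is an intersection of half-planes $\alpha s\le\beta t+\gamma$. On a line the operation is monotone and commutes with all affine maps, so it preserves each half-plane. ∎

# 4 General Theory II: Rigidity

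## Summary

We prove the central result for continuous functions on a compact space. Stable subspaces are modules, stable half-spaces involve at most two inputs, and in rank two or more a stable set has an interior.

Throughout this chapter $1<p<\infty$ and $p\ne2$. Let $Z$ be compact, metrisable and totally disconnected, with a partition into clopen sets $Z_1,\dots,Z_k$. Write $Z_+=Z\setminus Z_1$. Let $\mathcal B$ be the space of continuous functions $h$ with $h(Z_j)\subset\mathbb R^j$, under the supremum norm.

**Proposition 4.1.** Let $A\subset\mathcal B$ be closed and stable, and contain the constants $0$ and $e_1$. Suppose its values span $\mathbb R^j$ at each point of $Z_j$, and the functions $\langle h,h'\rangle$ with $h,h'\in A$ separate the points of $Z$. If $g\in\mathcal B$ can be approximated arbitrarily well by members of $A$ at each point of $Z$ and at each pair of points of $Z_1$, then $g\in A$.

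## 4.1 Subspaces and Half-Spaces

**Lemma 4.2.** Let $W\subset\mathcal B$ be a closed stable subspace containing a nowhere vanishing function $d$. Then $W$ is a module over the closed unital algebra generated by the functions $\langle u,u'\rangle/|d|^2$ with $u,u'\in W$.

*Proof.* For $g\in W$, let $y_\eta$ be the barycentre of $d,-d,g$ with weights $\frac12,\frac12,\eta$. It solves
$$\tfrac12\big(J(y+d)+J(y-d)\big)=\eta J(g-y).$$
As $\eta\to0$ we have $y_\eta\to0$ uniformly, and hence $y_\eta/\eta\to H_d^{-1}J(g)$ uniformly. Thus $H_d^{-1}J(g)\in W$.

For $u\in W$ write $u=sd+v$ with $v\perp d$ pointwise, and put $r=|v|/|d|$. Taking $g=d+tu$ gives
$$\big((1+ts)^2+t^2r^2\big)^{(p-2)/2}\Big(\frac{1+ts}{p-1}\,d+tv\Big)\in W.$$
Every Taylor coefficient at $t=0$ lies in $W$. Define the symmetric bilinear product
$$u\circ u'=\Big(ss'+\frac{\langle v,v'\rangle}{(p-1)|d|^2}\Big)d+sv'+s'v .$$
The coefficients of $t^2$ and $t^3$ are
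$$\frac{p-2}{2}\,u\circ u\qquad\text{and}\qquad\frac{(p-2)(p-3)}{6}\,u\circ(u\circ u)+\frac{p(p-2)}{3(p-1)}\,r^2v .$$
Since $p\ne2$, the space $W$ is closed under $\circ$ and contains $r^2v$.

Note that $(\varphi d)\circ u=\varphi u$ for scalar functions $\varphi$. Hence $\mathcal A=\{\varphi:\varphi d\in W\}$ is a closed unital algebra and $W$ is an $\mathcal A$-module. Squaring $r^2v$ shows that $r^6\in\mathcal A$, so $\mathcal A$ contains every continuous function of $r$. Therefore $r^2v/(r^2+\varepsilon)\in W$, and letting $\varepsilon\to0$ gives $v\in W$. It follows that $s\in\mathcal A$. Finally, $v\circ v'\in W$ gives $\langle v,v'\rangle/|d|^2\in\mathcal A$. ∎

**Lemma 4.3.** Let $\nu$ be a non-zero continuous linear functional on $\mathcal B$. If $\{\nu\le0\}$ is stable, then $\nu$ is supported on one point, or on two points of $Z_1$.

*Proof.* Barycentres commute with negation, so $W=\ker\nu$ is stable. Suppose $Z$ is partitioned into clopen sets $O_i$, each meeting the support of $\nu$. The nowhere vanishing functions on $O_i$ form a non-empty open set, on which $\nu$ cannot vanish identically. So there is $d_i$ with $\nu(d_i)=1$ that is non-zero on $O_i$ and zero elsewhere.

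If the support has at least three points, use three sets and put $d=d_1+d_2-2d_3$ and $u=d_1-d_2$. Lemma 4.2 gives $d_1+d_2=(|u|^2/|d|^2)d\in W$, a contradiction.

If the support has two points, one of which is $z\in O_1\cap Z_+$, put $d=d_1-d_2$. The fibre at $z$ has dimension at least two, so there is $u\in W$ supported on $O_1$ with $u(z)\ne0$. Then $\nu\big((|u|^2/|d|^2)d\big)=|u(z)|^2/|d(z)|^2\neq0$, again contradicting Lemma 4.2. ∎

## 4.2 Amplification

On a line, (B2) and (B3) show that moving every point by at most $\delta$ moves the barycentre by at most $\delta$. In two dimensions, compositions of barycentres can magnify a perturbation.

**Lemma 4.4.** Suppose $Z_1$ is empty. Let $A\subset\mathcal B$ be closed and stable, with $A=-A$ and with dense span. Then $A$ contains a ball about $0$.

*Proof.* Positive multiples of members of $A$ are dense in $\mathcal B$. Given $u,u'\in A$, $w>0$ and $0<\varepsilon<1$, let $T(y,y')$ be the barycentre of
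$$(1-\varepsilon)y\pm\varepsilon u(z)\ \text{ with weights }w,\qquad(1-\varepsilon)y'\pm\varepsilon u'(z)\ \text{ with weights }1 .$$
Call a continuous map $F(z,y)$ *admissible* if $F(z,0)=0$ and $h\mapsto F(\cdot,h(\cdot))$ maps $A$ into $A$. We suppress $z$. If $F$ and $F'$ are admissible, so are their composition, their convex combinations and $T(F,F')$.

*Step 1: an expanding map.* Say that $F$ has derivative $B$ if $F(y)=B(z)y+o(|y|)$ uniformly in $z$. Let $\mathcal M$ be the finite-dimensional algebra of matrix fields that equal a constant $j\times j$ matrix on each $Z_j$. Let $\mathcal S\subset\mathcal M$ consist of the uniform limits of derivatives of admissible maps. It is closed and convex, and contains $0$ and $I$.

Take $w=1$ and $u,u'$ nowhere vanishing. If $F,F'$ have derivatives $B,B'$, the implicit function theorem shows that $T(F,F')$ has derivative
$$(1-\varepsilon)\big(MB+(I-M)B'\big),\qquad M=(H_u+H_{u'})^{-1}H_u .$$
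Scaling $u$ and $u'$ together leaves $M$ unchanged. By density, $\mathcal S$ is therefore closed under $(B,B')\mapsto MB+(I-M)B'$ whenever $u,u'$ are non-zero constants on each $Z_j$.

Choose $u,u'$ orthonormal on one $Z_j$ and equal elsewhere. Then $M$ has eigenvalue $(p-1)/p$ on $u$, eigenvalue $1/p$ on $u'$, and all other eigenvalues $1/2$. So the projection onto $u$ in that block is a polynomial in $M$. These projections generate $\mathcal M$. As $\mathcal S$ contains $0$ and all products of the matrices $M$, it has non-empty interior.

If $\mathcal S\ne\mathcal M$, Lemma 1.1 gives a tangent half-space, which is preserved by left multiplication by each $M$. Its boundary is then a left ideal of codimension one. No such ideal exists, because every block has size at least two. Hence $\mathcal S=\mathcal M$.

*Step 2: a size estimate.* From now on $\varepsilon=\frac12$. Put
$$\Psi_u(y)=J(y+u)+J(y-u),\qquad m_u(t)=(|u|+t)^{p-2}t .$$
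The point $s=2T(y,0)$ solves
$$w\Psi_u(y-s)=\Psi_{u'}(s).\tag{4.1}$$
By (1.1), $|\Psi_u(y)|\asymp m_u(|y|)$ and $\langle\Psi_u(y),y\rangle\asymp|\Psi_u(y)||y|$. Pairing (4.1) with $y=(y-s)+s$ gives $|y-s|+|s|\lesssim|y|$. Also, one of $|s|$ and $|y-s|$ is at least $|y|/2$. Since $tm_u'(t)/m_u(t)$ lies between $1$ and $p-1$, there is $\gamma\in(0,1)$, depending only on $p$, with
$$\gamma\,\theta(y)\le|T(y,0)|\le\theta(y)/\gamma,\qquad\theta(y)=\min\big\{|y|,\ m_{u'}^{-1}\big(w\,m_u(|y|)\big)\big\}.\tag{4.2}$$

*Step 3: two fixed maps.* Let $\Lambda=2/\gamma^2$. Step 1 provides an admissible $F_1$ and $\rho>0$ with
$$\Lambda|y|\le|F_1(y)|\le2\Lambda|y|\quad\text{for }|y|\le\rho .$$
Fix a nowhere vanishing $d\in A$. Let $F_2=T(\cdot,0)$, with $(u,u')=(d,0)$ if $p>2$ and $(u,u')=(0,d)$ if $p<2$. By (4.2) we can choose $w$ so small that $|F_2(y)|\le\rho$ for $|y|\le2\Lambda\rho/\gamma$. In both cases $\theta(y)=|y|$ for small $y$. Thus for some $\rho'>0$,
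$$\gamma\min\{|y|,\rho'\}\le|F_2(y)|\le|y|/\gamma .$$

*Step 4: a switch.* Let $O$ be clopen and put $\eta=\gamma^2/(8\Lambda)$. By density, choose nowhere vanishing $u,u'\in A$ with
$$|u|^{p-2}\ge|u'|^{p-2}\text{ on }O,\qquad|u|^{p-2}\le\eta|u'|^{p-2}\text{ off }O .$$
Let $F_3=T(\cdot,0)$ with $w=1$. By (4.2), $|F_3(y)|\le|y|/\gamma$ everywhere and $|F_3(y)|\ge\gamma|y|$ on $O$. Off $O$, we have $|F_3(y)|\le2\eta|y|/\gamma$ for small $y$.

The map $F=F_1\circ F_2\circ F_3$ preserves the ball of radius $2\Lambda\rho$. In this ball,
$$|F(y)|\ge\min\{2|y|,\rho_0\}\ \text{ on }O,\qquad|F(y)|\le|y|/2\ \text{ off }O\text{ for small }y,$$
where $\rho_0=\Lambda\gamma\rho'$ does not depend on $O$. Iterate $F$ from a sufficiently small multiple of $d$. This gives $h\in A$ with $|h|\ge\rho_0$ on $O$ and with $h$ as small as we like off $O$.

*Step 5: the ball.* Use (4.1) with $w=1$, $u=h$, $u'=0$ and a small $y\in A$. Off $O$, we have $s\to y/2$ as $h\to0$. On $O$,
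$$\rho_0^{p-2}|y-s|\lesssim|y|^{p-1}\quad(p>2),\qquad|s|^{p-1}\lesssim\rho_0^{p-2}|y|\quad(p<2).$$
So on $O$ either $s=y+o(|y|)$ or $s=o(|y|)$, uniformly in the choice of $O$. The function
$$\tfrac12T(y,0)+\tfrac12(-y/4)=s/4-y/8$$
lies in $A$ and equals $\pm\mathbf 1_Oy/8+o(\|y\|)$.

Read $e_i$ as zero on $Z_j$ when $j<i$, and take $y$ to be a small multiple of an approximation to $e_i$. We obtain $r>0$ such that, for every $O$ and $i$, the set $A$ has a member within $r/(4k)$ of $r\mathbf 1_Oe_i$. Every functional satisfies $\|\nu\|\le2k\sup_{O,i}|\nu(\mathbf 1_Oe_i)|$. Hence $\sup_A\nu\ge r\|\nu\|/(4k)$, and the Hahn–Banach theorem completes the proof. ∎

## 4.3 Proof of Proposition 4.1

Let $(h_n)$ be dense in $A$, and let $c=\sum_nt_nh_n$ be a convergent convex combination with all $t_n>0$. Then $c\pm t(h_n-h_m)\in A$ for small $t$. Fix $\delta>0$. Let $A'$ be the closure of the set of restrictions to $Z_+$ of
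$$\{u:\ c\pm u\in A,\ \ |u|\le\delta/2\text{ on }Z_1\}.$$
This set is symmetric and stable. Its closed span is stable and contains the restrictions of all members of $A$. By Lemma 4.2 with $d=e_1$ and the Stone–Weierstrass theorem, the span is a $C(Z_+)$-module. It fills each fibre, so by a partition of unity it is the whole space. Lemma 4.4 now shows that $A'$ contains a ball about $0$.

It follows that $c$ is an interior point of
$$A_\delta=\overline{A+\{v:\ v=0\text{ on }Z_+,\ \|v\|\le\delta\}} .$$
This set is stable, because barycentres on a line do not magnify perturbations.

Suppose $g\notin A_\delta$, and take $a$ and $\nu$ from Lemma 1.1. If $\nu(u_i)<0$ for each $i$, then $a+tu_i\in A_\delta$ for small $t$. By (B2), every barycentre $u$ of the $u_i$ has $\nu(u)\le0$. By continuity, $\{\nu\le0\}$ is stable. Lemma 4.3 and the hypothesis on $g$ give $\nu(g)\le\sup_A\nu$, a contradiction. Thus $g\in A_\delta$ for every $\delta$, so $g\in A$. ∎

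# 5 Regression

## Summary

We construct the orbits and frames from the constraint itself, and prove necessity in Theorems 3.5 and 3.6.

## 5.1 Constructing the Orbits

Let $(c_n)_{n\ge0}$ be Borel functions. Write $j(x)$ for the dimension of the affine span of their values at $x$, and define
$$C_{xx'}=\overline{\{(c_n(x),c_n(x')):n\ge0\}} .$$
Suppose $c_0(x)\ne c_1(x)$. Apply Gram–Schmidt to $c_1(x)-c_0(x),\,c_2(x)-c_0(x),\dots$, discarding dependent vectors, and complete the result using the standard basis. This gives an orthogonal matrix $O_x$. Put
$$S_xy=c_0(x)+|c_1(x)-c_0(x)|\,O_xy,\qquad\pi(x)=\big(S_x^{-1}c_n(x)\big)_{n\ge0},\qquad h_n(z)=z_n.\tag{5.1}$$
At $z=\pi(x)$ we have $h_0=0$ and $h_1=e_1$. The $h_n(z)$ span $\mathbb R^{j(x)}$, and their inner products determine $z$. If $\pi(x)=\pi(x')$, then $C_{xx'}$ lies in the graph of $S_{x'}S_x^{-1}$.

Now let $1<p<\infty$ with $p\neq2$. Call the sequence *complete* if it is closed under barycentres with rational weights and $c_0\ne c_1$ almost everywhere on $\{j\ge1\}$.

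Any countable family $(g_n)$ in a safe constraint extends to a complete sequence in that constraint. Take $c_0=g_0$ and $c_1=g_0+\sum_nt_n(g_n-g_0)$, with the $t_n$ independent and uniform on rapidly shrinking intervals $[0,\varepsilon_n]$. By Fubini's theorem, almost every choice makes $c_1\ne c_0$ where required. Then adjoin barycentres repeatedly. If the family is finite, all terms remain in its pointwise convex hull.

**Lemma 5.1.** Let $(c_n)$ be complete.

1. For $x,x'$ in a set of full measure, $C_{xx'}$ is elementary. It is a product unless $\pi(x)=\pi(x')$ or $j(x)=j(x')=1$.
2. A Borel function that obeys $(C_{xx'})$ is a limit in measure of terms of the sequence.

*Proof.* Inputs with $j=0$ are trivial in both parts, so discard them, together with the null set where $c_0=c_1$. Each $C_{xx'}$ is stable, hence convex. Outside the two exceptional cases, Proposition 4.1 applied to $Z=\{\pi(x),\pi(x')\}$ shows that it is a product.

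Let $f$ obey the relations on a set of full measure. For each real coordinate of $\pi$, choose a countable dense set of values of probability zero, and discard the inputs giving those values. The remaining image of $\pi$ is totally disconnected.

Lusin's theorem gives a compact set $E$ of remaining inputs, omitting arbitrarily little measure, on which $f$, $S$, $\pi$ and $j$ are continuous. Put $Z=\pi(E)$ and partition it according to $j$. The relations imply that $S_x^{-1}f(x)=g(\pi(x))$ on $E$ for some $g$. This $g$ is continuous because $\pi|_E$ is a quotient map. Apply Proposition 4.1 to the closure of $\{h_n|_Z\}$. It shows that $f$ is uniformly approximable on $E$ by the $c_n$. ∎

## 5.2 Proof of Necessity for $p>1$

Let $\mathcal C$ be safe and let $(c_n)$ be any complete dense sequence in it. Every member of $\mathcal C$ is an almost everywhere limit of terms of the sequence, so obeys $(C_{xx'})$. We prove the converse inclusion.

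Let $\Pi_m$ be pointwise metric projection onto the convex hull of $c_0(x),\dots,c_m(x)$. Projecting one point onto the convex hull of others is an operation satisfying (B1)–(B3). Given $c\in\mathcal C$, extend $c_0,\dots,c_m,c$ to a complete sequence inside their pointwise convex hull. By Lemmas 3.8 and 5.1, $\Pi_mc$ is a limit in measure of its terms. These are dominated by a function in $L_p$, so $\Pi_mc\in\mathcal C$.

Now let $f\in L_p$ obey $(C_{xx'})$. By Lemma 5.1 it is a limit in measure of members of $\mathcal C$. Applying $\Pi_m$ and dominated convergence gives $\Pi_mf\in\mathcal C$. Finally, $\Pi_mf\to f$ almost everywhere and $|\Pi_mf-f|\le|c_0-f|$. Hence $f\in\mathcal C$, which proves Theorem 3.6.

If the rank is at least two, inputs with different values of $\pi$ have product relations. So $\mathcal C$ has the form in Definition 3.4, with $S$ and $\pi$ from (5.1) and $K_z$ the closed convex hull of the $h_n(z)$. This proves Theorem 3.5 for $p>1$. ∎

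**Example 5.2 (Approximate symmetry).** Let a non-trivial finite group act freely on $\mathcal X$, preserving $\mu$, and let $\psi$ be an orthogonal representation. For $\varepsilon>0$ impose
$$|f(gx)-\psi(g)f(x)|\le\varepsilon\quad\text{for all }g .$$
When $k=1$ these relations have type (O), so the constraint is safe. When $k\ge2$ and $g$ is not the identity, $C_{x,gx}$ has an interior and projects onto $\mathcal Y$ in both coordinates, but is not all of $\mathcal Y\times\mathcal Y$. It is not elementary, so the constraint is unsafe for every $\varepsilon>0$.

## 5.3 Proof of Necessity for $p=1$

Let $\mathcal C$ be safe and convex, with rank at least two. Choose a dense sequence $(c_n)$ in which any three terms are affinely independent almost everywhere. This is possible by induction, since the random perturbation in Section 5.1 almost surely avoids any given line at almost every input.

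As in Lemma 3.2, $\mathcal C$ contains the pointwise minimiser of $\sum_iw_i|y-g_i(x)|$ for $g_i\in\mathcal C$, provided that minimiser is unique. Uniqueness holds for three points if each weight is less than the sum of the other two.

Let $f,g,u\in\mathcal C$ with $f\ne g$ almost everywhere. Write $u=f+s(g-f)+v$ with $v\perp g-f$, and put $r=|v|/|g-f|$. For $|\beta|<1$, minimise
$$|y-f|+(1+\eta\beta)|y-g|+\eta|y-u|$$
and let $\eta\to0$. The limit is the minimiser of $|y-u|+\beta|y-g|$ on the segment $[f,g]$. With $\lambda=\beta/\sqrt{1-\beta^2}$, this shows that
$$P_\lambda(f,g;u):=f+[s+\lambda r]_0^1\,(g-f)\in\mathcal C\qquad\text{for all }\lambda\in\mathbb R,$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$.

Let $\mathcal F(f,g)$ be the family of measurable sets $E$ with $\mathbf 1_Eg+\mathbf 1_{E^c}f\in\mathcal C$. Take distinct terms $f,g,h$ of the sequence, let $E\in\mathcal F(f,h)$, and put $u=\mathbf 1_Eh+\mathbf 1_{E^c}f$.

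- Letting $\lambda\to\infty$ in $P_\lambda(f,g;u)$ gives $E\in\mathcal F(f,g)$.
- Letting $\lambda\to-\infty$ and then $\varepsilon\to0$ in $P_\lambda(f,g;(1-\varepsilon)g+\varepsilon u)$ gives $E\in\mathcal F(g,f)$.

So all ordered pairs of distinct terms give the same family $\mathcal F$, and it is closed under complements. It is closed under intersections because the equally weighted minimiser for three points, two of which coincide, is the repeated point. Since $\mathcal C$ is closed, $\mathcal F$ is a $\sigma$-algebra, and any two members of $\mathcal C$ can be glued along its sets.

Letting $\lambda'\to\infty$ in $P_{\lambda'}(f,h;P_\lambda(f,g;h))$ shows that $\{s+\lambda r>0\}\in\mathcal F$ for all $\lambda$, where $s,r$ are now the coordinates of $h$. Thus every angle of every triangle of terms is $\mathcal F$-measurable. These angles determine all ratios of distances, so the map $\pi$ in (5.1) is $\mathcal F$-measurable.

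By convexity and density, the $h_n(z)$ are dense in their closed convex hull $K_z$ for almost every $z$. Given a function of the form in Definition 3.4, replace its value at $x$ by the nearest of $c_0(x),\dots,c_m(x)$, breaking ties by index. This is a gluing along $\pi$-measurable sets, so it lies in $\mathcal C$. Dominated convergence as $m\to\infty$ shows that the function itself lies in $\mathcal C$. The reverse inclusion follows from the density of $(c_n)$. ∎

# 6 Classification

## Summary

Log loss and Brier score are both Bregman losses, so neither singles out symmetry alone. We show that asking one replacement predictor to do no harm under both does.

Let $\mathcal X$ be finite and let $\mu$ have full support. Let $\Delta$ be the open simplex of distributions on $k\ge3$ labels. Up to terms independent of $f$, the two risks are $\int\mathrm{KL}(c\,\|\,f)\,d\mu$ and $\int|f-c|^2\,d\mu$.

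**Theorem 6.1.** Let $\mathcal C\subset\Delta^{\mathcal X}$ be relatively closed, with $\{c(x):c\in\mathcal C\}=\Delta$ for each $x$. The following are equivalent.

1. Every $f\in\Delta^{\mathcal X}$ has a replacement $f'\in\mathcal C$ that increases neither risk for any $c\in\mathcal C$.
2. There is a group of permutations of input–label pairs, each of the form $(x,y)\mapsto(gx,\sigma_{g,x}y)$, such that $\mathcal C$ consists of the conditional distributions $f(y\mid x)$ invariant under it.

*Proof.* Given (2), take the $\mu$-weighted average of the relabelled predictions along each orbit. Jensen's inequality gives (1).

Assume (1). The argument of Lemma 3.2 shows that $\mathcal C$ is convex. It also shows that, for $a,b\in\mathcal C$, the pointwise minimiser of $\mathrm{KL}(a\|f)+\frac12|f-b|^2$ lies in $\mathcal C$. Let $\Sigma(a)=\operatorname{diag}(a)-aa^\top$, acting at each input on vectors with sum zero. This is the inverse Hessian of $\mathrm{KL}(a\|\cdot)$ at $a$, so the minimiser is
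$$a+N(a)(b-a)+O(|b-a|^2),\qquad N(a)=(\Sigma(a)^{-1}+I)^{-1}.$$
Therefore $N(a)$ preserves the tangent cone of $\mathcal C$ at $a$.

*The affine hull.* Let $V$ be the span of $\mathcal C-\mathcal C$. For $a$ in the relative interior, $N(a)$ preserves $V$, and hence so does $\Sigma(a)$. The coefficient of $t^2$ in $\Sigma(a+tu)v$ shows that the pointwise product $\langle u,v\rangle u$ lies in $V$ for $u,v\in V$. In particular $|u|^{2m}u\in V$ for all $m$.

Say that $x\sim x'$ if $|u(x)|=|u(x')|$ for all $u\in V$. A generic $u$ has different norms on different classes, so polynomial interpolation shows that $V$ is a direct sum over the classes. If $x\sim x'$, then $u(x')=Uu(x)$ on $V$ for an orthogonal map $U$. Thus $c(x')=\phi(c(x))$ on $\mathcal C$, where $\phi$ is affine with linear part $U$. Invariance of $V$ gives the polynomial identity
$$U\Sigma(q)=\Sigma(\phi(q))U .$$

Since $\operatorname{tr}\Sigma(q)=1-|q|^2$, the map $\phi$ fixes the uniform distribution $q_0$. Next,
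$$\langle v,\Sigma(q_0+v)v\rangle=|v|^2/k+\sum_iv_i^3-|v|^4,$$
so $U$ preserves $\sum_iv_i^3$. On the unit sphere of sum-zero vectors, a critical point of this cubic takes two values. If the positive value occurs $m$ times, the cubic equals $(k-2m)/\sqrt{km(k-m)}$, which is largest for $m=1$. So $U$ permutes the vectors $e_i-q_0$, and $\phi$ is a permutation of the labels.

*There are no further restrictions.* Keep one input from each class, say $n$ in total. Then $\mathcal C$ has non-empty interior in $\Delta^n$, and it remains to show that $\mathcal C=\Delta^n$. Otherwise its boundary inside $\Delta^n$ has positive surface measure.

Almost every boundary point $a$ has a unique normal direction $\nu$, and $\nu$ is an eigenvector of $N(a)$. Its non-zero blocks $\nu(x)$ are therefore eigenvectors of $\Sigma(a(x))$ with a common eigenvalue. There are at least two such blocks, since $\mathcal C$ projects onto $\Delta$ at each input.

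At almost every boundary point lying on a given smooth hypersurface, $\nu$ is normal to that hypersurface. Applying this to the hyperplanes $a_i(x)=a_j(x)$ shows that, almost everywhere, each $q=a(x)$ has distinct coordinates.

A unit eigenvector $v$ of $\Sigma(q)$ satisfies $(q_i-\lambda)v_i=q_i\langle q,v\rangle$. Here $\langle q,v\rangle\ne0$, as otherwise the sum-zero vector $v$ would have only one non-zero coordinate. Hence $\lambda$ is simple and the $v_i$, being proportional to $q_i/(q_i-\lambda)$, are distinct. Modulo constant vectors,
$$\nabla\lambda(q)=(v_i^2)_i-2\langle q,v\rangle v .$$
This is not a multiple of $v$, because $k\ge3$ distinct numbers cannot solve one quadratic equation.

Almost every boundary point thus lies on one of finitely many smooth hypersurfaces $\lambda_i(a(x))=\lambda_j(a(x'))$, with $x\ne x'$ and with $\nu(x)$ an eigenvector for $\lambda_i$. The normal to that hypersurface has $x$-block $\nabla\lambda_i$, so it is not parallel to $\nu$. This is a contradiction. ∎

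# 7 Connections and Extensions

## Summary

We identify the constraints that can be enforced for all convex losses at once, and recover a group in the homogeneous case.

## 7.1 One Replacement for Every Loss

**Corollary 7.1.** Let $2<p<\infty$ and let $\mathcal C\subset L_p$ be a constraint of rank at least two almost everywhere. The following are equivalent.

1. Each $f$ has a replacement in $\mathcal C$ that satisfies Definition 3.1 for the exponents $2$ and $p$ simultaneously.
2. $\mathcal C$ is an equivariance constraint in which every $S_x$ is an isometry.
3. Each $f$ has a single replacement in $\mathcal C$ that does no harm under any loss $\Phi(|y-y'|)$ with $\Phi\geq0$ convex and non-decreasing.

*Proof.* Under (2) we have $\mu_a=\mu$ in (3.1), and the same argument proves (3). Clearly (3) implies (1).

Assume (1), and use Theorem 3.5 with the frames (5.1), whose scale is $a=|c_1-c_0|$. The pointwise minimiser of $|y-c_0|^2+|y-c_1|^p$ lies in $\mathcal C$. It equals $S_x(\tau e_1)$, where $2\tau=p(1-\tau)^{p-1}a^{p-2}$. So $\tau$, and hence $a$, is a function of $\pi$. Absorbing this scale into $h$ gives (2). ∎

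Condition (3) also covers independent, spherically symmetric label noise. Averaging over such noise produces another loss of the same form, whenever the average is finite.

## 7.2 Recovering the Group

**Corollary 7.2.** Let $1<p<\infty$ with $p\ne2$, and let $\mathcal X$ be a compact metrisable group with Haar measure $\mu$. Let $\mathcal C$ be safe, of rank at least two, and closed under left translation. Then there are a closed subgroup $\mathcal G$, a closed convex set $K$, and a continuous action $\psi$ of $\mathcal G$ on $K$ by isometries, such that
$$\mathcal C=\{f\in L_p:\ f(x)\in K\text{ and }f(xg^{-1})=\psi(g)f(x)\text{ a.e., for each }g\in\mathcal G\}.$$

*Proof.* By left convolution, the set $A$ of continuous members is dense in $\mathcal C$. Choose a complete sequence that is uniformly dense in $A$. Then $K=\overline{\{c(x):c\in A\}}$ does not depend on $x$, and $C_{xx'}$ depends only on $x^{-1}x'$. Every group element has the form $x^{-1}x'$ with $x,x'$ in a given set of full measure. So by Lemma 5.1, every relation is either $K\times K$ or the graph of a similarity of $K$.

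Let $\mathcal G$ be the set of $g$ for which some similarity $\psi(g)$ of $K$ satisfies $c(xg^{-1})=\psi(g)c(x)$ for all $c\in A$ and all $x$. This is a subgroup and $\psi$ is a homomorphism. Right translation preserves uniform distances, so each $\psi(g)$ is an isometry. It is determined by the values $c(g^{-1})$ of finitely many members of $A$, so $\mathcal G$ is closed and $\psi$ is continuous.

The displayed set contains $\mathcal C$. Its continuous members are dense in it and obey all the relations, so Section 5.2 gives equality. ∎

For example, consider the divergence-free vector fields on a flat torus of dimension at least two. They include all constants, and no non-trivial translation fixes all of them. If they formed a safe constraint, Corollary 7.2 would make them the whole of $L_p$. They are therefore unsafe, as are the curl-free fields. By Remark 3.3, an optimal predictor may have to violate these laws even when they are known to hold.

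## 7.3 Ideas for Future Work

**Size of the obstruction.** By the triangle inequality, a nearest member of $\mathcal C$ has at most $2^p$ times the risk of $f$. We have characterised when the factor can be one. We do not know the best factor for particular constraints, such as conservation laws.

**Remaining cases.** For $p=1$ we assumed convexity and rank at least two. Theorem 6.1 assumes a finite input space and unrestricted individual predictions. Removing these assumptions is open.
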